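# Discovering Valuable Items Below the Bandit Rate

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Imagine taking items one at a time from a pool of $n$, never the same item twice, and seeing a noisy value for each. How far must the first $B$ items fall short of the best $B$? When the values have bounded norm in a reproducing kernel Hilbert space, Vanchinathan et al. bound the shortfall by $\tilde O(C_{\mathbf K}\sqrt B)$, where $C_{\mathbf K}$ is the information gain of the whole pool. We present an algorithm, GP-Sweep, whose regret under the same assumptions is $O(\sqrt{B D_B\log(n/B)})$ for all $B\le n/2$ at once. The quantity $D_B$ is at most of the order of the maximum information gain $\gamma_B\le C_{\mathbf K}$, and it can be polynomially smaller. The regret can therefore fall below $\sqrt{B\gamma_B}$, the optimal rate for kernel bandits. For Matérn-$\nu$ kernels in dimension $d$, we show that the minimax regret is
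$$\sqrt{B\,\min\{B^{d/(2\nu+d)},\,n^{d/(2\nu+2d)}\}}$$
up to a factor $\sqrt{\log(n/B)}$. We also identify the best possible dependence on the spectrum of a general kernel matrix, and we extend the upper bound to non-uniform costs.

## 1. INTRODUCTION

Picture a laboratory that tests compounds from a fixed library and earns the value of every compound it tests. Finding the same compound twice earns nothing, so each test is useful for learning only through what it says about other compounds. Vanchinathan, Marfurt, Robelin, Kossmann and Krause [18] named this problem *Adaptive Valuable Item Discovery* (AVID). Their main theorem says that an upper confidence rule, GP-Select, satisfies with probability $1-\delta$, for all budgets $B$,
$$R_B\le\sqrt{C_1B\,C_{\mathbf K}\bigl(2R+300\,C_{\mathbf K}\log^3(B/\delta)\bigr)}.\tag{1}$$
Here $R_B$ is the regret, $R$ bounds the squared norm of the utility, and $\hat\sigma$ bounds the noise. The remaining quantities are $C_{\mathbf K}=\frac12\log\det(I+\hat\sigma^{-2}\mathbf K)$ and $C_1=8/\log(1+\hat\sigma^{-2})$.

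AVID contains the kernel bandit problem, because an arm can be copied many times. One might therefore expect the bandit rate $\sqrt{B\gamma_B}$ to be the best possible replacement for (1). We show that this rate can be attained and then beaten. A bandit algorithm that overlooks one good arm pays for it in every round. In AVID it pays once, so it is enough to estimate *most* items well.

The table compares rates, omitting logarithms. For the Matérn kernel we write $\alpha=d/(2\nu+d)$ and use the information gain estimates of [9].

| Guarantee | Kernel of rank $d$ | Matérn, $B=n/2$ | Same, with $\nu=\frac12$, $d=1$ |
|---|---|---|---|
| GP-Select [18] | $d\sqrt B$ | $n^{1/2+\alpha}$ | $n$ |
| UCB with tuned regularizer [20] | $d\sqrt B$ | $n^{1/2+\alpha/(1+\alpha)}$ | $n^{5/6}$ |
| Adaptive action sets [10] | $d^{3/4}\sqrt B$ | – | – |
| Optimal rate when arms may be repeated [14, 15, 17] | $\sqrt{dB}$ | $n^{1/2+\alpha/2}$ | $n^{3/4}$ |
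| **GP-Sweep** | $\sqrt{dB}$ | $n^{1/2+\alpha/(2+2\alpha)}$ | $n^{2/3}$ |

The two Matérn entries in the last row hold without logarithms, and we prove that they are optimal up to constants. Like (1), our guarantee holds for every budget along a single run, allows martingale noise, and can be stated with no reference to the number of items.

## 2. AVID: PRELIMINARIES

The pool $\mathbf V$ has $n\ge2$ items, and $f:\mathbf V\to\mathbb R_{\ge0}$ is unknown. In round $t$ the learner selects a new item $v_t$ and observes $y_t=f(v_t)+\epsilon_t$. Write $S_t=\{v_1,\dots,v_t\}$ and $F(S)=\sum_{v\in S}f(v)$. With uniform costs, let $S_B^*$ consist of $B$ items of largest value. The regret is $R_B=F(S_B^*)-F(S_B)$.

**Regularity Assumptions.** The kernel $\kappa$ has Gram matrix $\mathbf K\succeq0$ with $\mathbf K_{vv}\le1$. This is the normalization of [16], on which (1) rests. We assume $\|f\|_\kappa^2\le R$, which is equivalent to $ff^\top\preceq R\mathbf K$ and implies $f\le\sqrt R$.

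Given $v_t$ and the history, including the learner's past coin tosses, the noise satisfies $\mathbb E e^{z\epsilon_t}\le e^{z^2\hat\sigma^2/2}$ for all real $z$. By Hoeffding's lemma this covers the conditionally centered noise bounded by $\hat\sigma$ of [18]. We put $M=\sqrt R+\hat\sigma$. For a symmetric matrix $G$, we write $G_A$ for its principal submatrix on $A$ and $\lambda_i(G)$ for its $i$-th largest eigenvalue.

**Complexity of a Pool.** For an integer $j\ge1$, let $G^{(j)}$ be obtained from $\mathbf K$ by replacing each eigenvalue $\lambda$ with $\max\{\lambda-j,0\}$. Then
$$0\preceq G^{(j)}\preceq\mathbf K\preceq G^{(j)}+jI.\tag{2}$$
For integers $1\le m,j\le n$, define
$$\Gamma(m,j)=\max_{A\subseteq\mathbf V,\ |A|\le jm}\ \sum_i\log\Bigl(1+\min\Bigl\{\frac{\lambda_i(G^{(j)}_A)}j,\ j,\ \frac{20n}m\Bigr\}\Bigr),$$
$$D_m=\min_{1\le j\le n}\{j+\Gamma(m,j)\},\qquad \Lambda_m=3+\log\frac{\min\{n/m,\ 1+\operatorname{tr}\mathbf K\}}\delta .$$
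One can read $\Gamma(m,j)$ as a truncated information gain for $m$ observations spread over $jm$ distinct items. The term $j$ pays for the items that such a thin design misjudges.

## 3. THE UNIFORM COST CASE

GP-Sweep stores each item in an interval that is believed to contain its value. It refines these intervals from the highest values to the lowest.

A *bin of level* $\ell\ge0$ is a closed subinterval of $[0,\sqrt R]$ of length $L_\ell=2^{-\ell}\sqrt R$ whose left end is a multiple of $L_\ell/2$. A point lies in at most three bins of each level. The *children* of a bin are the three bins of the next level that it contains.

To refine a bin of level $\ell$ holding the items $U$, we use a *plan* indexed by integers $1\le m,j\le n$. Put $G=G^{(j)}$ and
$$\eta=\frac{L_\ell^2}{1024M^2\Lambda_m}.$$
For a Gaussian process with covariance $G$, observed on $A$ with noise variance $j$, the prediction weights and posterior variance are
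$$a_A(v)=(G_A+jI)^{-1}G_{A,v},\qquad s_A(v)=G_{vv}-G_{v,A}\,a_A(v).$$

Start with $A_0=\emptyset$. Let the *pivot* $u_i$ maximize $s_{A_{i-1}}$ over $U\setminus A_{i-1}$, let $q_i$ be the maximum, and set $A_i=A_{i-1}\cup\{u_i\}$. Stop as soon as no remaining item has variance above $\eta$, and let $N$ be the number of pivots. This computation makes no selections. Set
$$p_i=\min\{1,\ q_i/(j\eta)\}.$$
The plan is *admissible* if $\sum_ip_i\le2m$ and $2j\le\eta m$.

Each $v\in U$ is predicted from a set $A(v)$. We take $A(v)=A_{i-1}$ if $v=u_i$, $A(v)=\emptyset$ if $\mathbf K_{vv}\le\eta$, and $A(v)=A_N$ otherwise.

> **Algorithm 1: GP-Sweep**
>
> **Input:** $\mathbf K,R,\hat\sigma,\delta$. Place all items in the bin $[0,\sqrt R]$.
>
> While items remain, take the nonempty bin with the largest right end, preferring the longer bin in a tie. *Survey* its contents $U$:
>
> 1. Find an admissible plan with the smallest $m$. If there is none, select all of $U$ and end the survey.
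> 2. For $i=1,\dots,N$, select $u_i$ with probability $p_i$, using a fresh coin. Let $\tilde y(u_i)$ be the observation divided by $p_i$ if $u_i$ is selected, and $0$ otherwise.
> 3. If Step 2 selected nothing, select any item of $U$ and ignore its observation.
> 4. Move each unselected $v\in U$ to the child whose midpoint is nearest to $\hat f(v)=a_{A(v)}(v)^\top\tilde y_{A(v)}$.

The budget is not an input: the run is simply interrupted after $B$ selections. Every survey selects an item and takes time polynomial in $n$.

**Regret bounds.** Our main result is the following.

**Theorem 1.** *There is an absolute constant $C$ such that, under the assumptions of Section 2 and for every $\delta\in(0,1)$, GP-Sweep satisfies*
$$\Pr\Bigl\{R_B\le C(\sqrt R+\hat\sigma)\sqrt{b\,D_b\,\Lambda_b}\ \text{ for all }1\le B<n\Bigr\}\ge1-\delta,$$
*where $b=\min\{B,n-B\}$. The same bound holds for $\mathbb E R_B$.*

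The next statement evaluates $D_m$. It uses
$$\gamma_m=\max_{|A|\le m}\tfrac12\log\det(I+\hat\sigma^{-2}\mathbf K_A)\le C_{\mathbf K},\qquad k_*=\#\{i:\lambda_i(\mathbf K)\ge i\}.$$

**Proposition 1.** *For $1\le m\le n$:*

*(a) $D_m\le1+\min\{\operatorname{rank}\mathbf K,\ C_1\gamma_m/4\}$.*

*(b) $D_m\le1+k_*+k_*\log(1+\min\{k_*+1,\ 20n/m\})$, and $D_m\le1+2\sqrt n$.*

*(c) If $\kappa$ is a Matérn-$\nu$ kernel and the items are arbitrary points of $[0,1]^d$, then $D_m\le C_{\kappa,d}\min\{m^{d/(2\nu+d)},\ n^{d/(2\nu+2d)}\}$.*

All proofs are in the Appendix.

**Interpretation of the Theorem.** Fix $R$ and $\hat\sigma$. Since $\det(I+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we have $\Lambda_b=O(1+C_{\mathbf K}+\log(1/\delta))$. By part (a), when $C_{\mathbf K}\ge1$ our bound is at worst $O(\sqrt{BC_{\mathbf K}(C_{\mathbf K}+\log(1/\delta))})$. This already removes the factor $\log^{3/2}B$ from (1).

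Usually the gain is much larger. Of the two factors $C_{\mathbf K}$ under the root in (1), one becomes at most $3+\log(n/(b\delta))$ and the other becomes $D_b$. The choice $j=1$ in $D_b$ gives the bandit rate. Larger $j$ tolerates more misjudged items in exchange for less exploration, and it yields the smaller rates in (b) and (c).

## 4. LOWER BOUNDS

Let $R^*_B(\mathbf K)$ be the minimax expected regret. The infimum is over algorithms that know $B$. The supremum is over $f\ge0$ with $\|f\|_\kappa^2\le R$ and over conditionally centered noise bounded by $\hat\sigma$. This is exactly the model of [18].

**Theorem 2.** *Let $1\le B\le n/2$.*

*(a) For every integer $2\le k\le\sqrt n$ there is a kernel matrix $\mathbf K$, with $k$ eigenvalues equal to $k$ and all others zero, such that*
$$R_B^*(\mathbf K)\ge c\min\{\sqrt R,\hat\sigma\}\sqrt{B\min\{B,k\}},$$
*where $c>0$ is an absolute constant.*

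*(b) Let $\kappa$ be a Matérn-$\nu$ kernel and $\mathbf V=\{1/g,2/g,\dots,1\}^d$, so that $n=g^d$. For $g\ge g_0(d)$,*
$$R_B^*(\mathbf K)\ge c_{\kappa,d}\min\{\sqrt R,\hat\sigma\}\sqrt{B\min\{B^{d/(2\nu+d)},\ n^{d/(2\nu+2d)}\}}.$$

## 5. NON-UNIFORM COSTS

Now let item $v$ have a known cost $c_v\in[c_{\min},c_{\max}]$, and let $S_B^*$ be a most valuable set of cost at most $B$. Put $r_v=c_{\min}/c_v$ and $\mathbf K'_{uv}=r_ur_v\mathbf K_{uv}$. Run GP-Sweep with $\mathbf K'$ and the observations $r_{v_t}y_t$. Stop just before the first selection that would exceed the budget, and call the selected set $\hat S_B$.

**Theorem 3.** *With probability at least $1-\delta$, for all $B>0$,*
$$F(S_B^*)-F(\hat S_B)\le\max_vf(v)+C\,\frac{c_{\max}}{c_{\min}}\,M\sqrt{mD'_m\Lambda'_m},$$
*where $m=\min\{n,\lfloor B/c_{\min}\rfloor+1\}$ and $D'_m,\Lambda'_m$ are computed from $\mathbf K'$.*

Since $\lambda_i(\mathbf K'_A)\le\lambda_i(\mathbf K_A)$ for all $A$ and $i$, the estimates of Proposition 1 also bound $D'_m$. The benchmark here is the full optimum. The corresponding theorem in [18] competes with a $1-1/e$ fraction of the optimum, but it also allows a diversity term, which we do not treat.

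## 6. CASE STUDIES

In this section $R$ and $\hat\sigma$ are fixed, $\delta=1/2$ and $B\le n/2$.

### 6.1 Case Study I: Matérn Kernels

On a grid, Theorems 1 and 2(b) determine the minimax regret up to a factor $O(\sqrt{\log(n/B)})$. There are two regimes, with $\alpha=d/(2\nu+d)$.

- If $n\ge B^{1+\alpha}$, the rate is the bandit rate $B^{(\nu+d)/(2\nu+d)}$.
- If $n\le B^{1+\alpha}$, it is the smaller rate $\sqrt B\,n^{d/(4\nu+4d)}$.

When $B$ is a fixed fraction of $n$, the minimax regret is $\Theta(n^{(2\nu+3d)/(4\nu+4d)})$. The upper bounds hold for any placement of the items in the cube.

### 6.2 Case Study II: Kernels with a Given Spectrum

Over all kernel matrices with $k_*\le k$, where $2\le k\le\sqrt n$, the worst minimax regret is $\sqrt{B\min\{B,k\}}$ up to a factor $O(\log(n/B))$. This follows from Theorem 1, Proposition 1(b), Theorem 2(a) and the trivial bound $R_B\le B\sqrt R$.

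Any matrix with $k_*=k$ has eigenvalues at least as large as those in Theorem 2(a). Hence no guarantee that increases with the eigenvalues, as (1) does, can improve on ours by more than this factor.

Proposition 1(b) also shows that the average regret vanishes for *every* kernel once $B/(\sqrt n\log n)\to\infty$. For $B\le\sqrt n$, some kernels force linear regret.

### 6.3 Case Study III: Linear Kernels

For a kernel of rank $d$, the bound is $O(\sqrt{dB\log(n/B)})$. The logarithm cannot be dropped from Theorem 1.

To see this, take $B\ge4d^2$ copies of each $x\in\{\pm1\}^d$. Let $\kappa(x,x')=\frac12(1+x^\top x'/d)$ and $f(x)=d/\sqrt B+\vartheta^\top x$, with $\vartheta\in\{\pm B^{-1/2}\}^d$. Then $f\ge0$, $\|f\|_\kappa^2\le4d^2/B\le1$, $D_B\le d+2$ and $\log(n/B)=d\log2$. Under standard Gaussian noise, every policy has expected regret at least $e^{-2}d\sqrt B/8$ for some such $\vartheta$ [12, Theorem 24.1]. This matches Theorem 1 up to a constant.

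## 7. RELATED WORK

**Selection without repeats.** The model, and the theorem we improve, are from [18]. Gaucher [7] studies single-use arms with random covariates and a known budget, under Lipschitz and margin conditions. She observed that forbidding repeats can lower the regret, and she also decomposes the regret around a threshold value. Our result covers arbitrary kernels and pools, needs no margin condition, and holds for all budgets at once. Korkut and Li [11] study linear bandits with disposable arms, and Xu et al. [21] prove Bayesian bounds for discovery by information-directed sampling.

**Kernel bandits.** Bound (1) builds on Srinivas et al. [16]. The rate $\tilde O(\sqrt{B\gamma_B})$ is known when the available arms do not depend on past feedback [4, 13, 17]. It is nearly optimal for Matérn kernels [15] and for general nonconstant continuous kernels on compact domains [14]. Those lower bounds allow repeated pulls, so they do not conflict with Theorem 1. Our Theorem 2 adapts the bump construction of [15].

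**Changing action sets.** Guarantees for adaptively chosen action sets apply to AVID, since the best item left in round $t$ is at least as good as the $t$-th best overall. Self-normalized confidence bounds give $\tilde O(\gamma_B\sqrt B)$ in this way [1, 5], and their width cannot be reduced for general kernels and designs [8]. Whitehouse et al. [20] improve the Matérn rate with a growing regularizer, a device that our parameter $j$ shares. For linear rewards, Jin [10] obtains $\tilde O(d^{3/4}\sqrt B)$ and shows that the power $3/4$ is necessary for arbitrary adaptive action sets. Theorem 1 shows that a pool depleted only by the learner is strictly easier.

**Sampling and regression.** Several of our tools are borrowed. Geometric accuracy levels go back to Auer [2]. Maximum-variance designs are used in [13], and importance-weighted kernel estimates in [4]. Sampling by online leverage scores or posterior variances appears in [3, 6]. Our bound on the squared errors at the pivots is a form of the ridge regression identity of [23], and $k_*$ is related to the statistical dimension of [22]. What we add is a combination of these tools that is accurate on all but a few items, together with a sweep that charges each exception at the scale where it occurs.

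## 8. CONCLUSIONS

We replaced the $\tilde O(C_{\mathbf K}\sqrt B)$ guarantee for AVID by one that matches the kernel bandit rate up to a logarithm and can be polynomially below it. The new bound is optimal up to logarithms for Matérn kernels and among spectral bounds. In both cases it is optimal up to constants when the budget is a fixed fraction, at most one half, of the pool.

We do not claim that $D_B$ is the right complexity for every individual matrix. Our numerical constants are large, and we have not optimized the running time. The extension to submodular diversity objectives remains open.

## APPENDIX

### Proof of Theorem 1

We analyze the run continued until the pool is empty. Lemmas 1 and 2 treat one survey, Lemma 3 treats the order of the surveys, and Lemma 4 sums over levels.

We begin with three standard facts about a plan. Let $\mathbf 1_v$ be the coordinate vector of $v$, and extend $a=a_A(v)$ by zeros outside $A$.

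**(F1)** We have $s_A(v)=(\mathbf 1_v-a)^\top G(\mathbf 1_v-a)+j\|a\|^2$, and $a$ minimizes this expression among vectors supported on $A$. So $s_A(v)$ does not increase as $A$ grows, and $1\ge q_1\ge\dots\ge q_N>\eta$.

**(F2)** For $u\in A$, the posterior covariance of $u$ and $v$ equals $j\,a(u)$, because $G_{A,v}-G_Aa=ja$ on $A$. Hence $|a(u)|\le\sqrt{s_A(u)s_A(v)}/j$.

**(F3)** Let $W$ have rows $(\mathbf 1_{u_i}-a_{A_{i-1}}(u_i))^\top$. If $Y\sim\mathcal N(0,G+jI)$, then $(WY)_i=Y_{u_i}-\mathbb E[Y_{u_i}\mid Y_{A_{i-1}}]$. These variables are independent with variances $j+q_i$. Hence $W(G+jI)W^\top\preceq2jI$.

**Lemma 1.** *If $j$ attains the minimum in $D_m$ and $\eta\ge20D_m/m$, then the plan $(m,j)$ is admissible for every $U$.*

**Proof:** The condition $2j\le\eta m$ holds because $j\le D_m$. For the other condition we may assume $N\ge1$. Put $\Gamma=\Gamma(m,j)$, $J=\min\{j,20n/m\}\ge1$, $\tau_i=q_i/j\le1$ and $N'=\min\{N,jm\}$. Note that $N'\le Jm$.

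Fix $0\le i<i'\le N'$ and let $A=\{u_{i+1},\dots,u_{i'}\}$. Let $jH$ be the posterior covariance matrix on $A$ given observations on $A_i$. Then $H\preceq G_A/j$, and the pivot rule gives $\operatorname{tr}H\le(i'-i)\tau_{i+1}$. The determinant of a covariance matrix is the product of the successive conditional variances, so
$$\log\det(I+H)=\sum_{h=i+1}^{i'}\log(1+\tau_h)\ge(\log2)\sum_{h=i+1}^{i'}\tau_h.$$

For $x\ge0$ we have
$$\log(1+x)\le4\log(1+\min\{x,J\})+x/(8J).$$
This is clear for $x\le J$. For $x>J$, use $1+x\le(1+8J)(1+x/(8J))$ and $1+8J\le(1+J)^4$. Apply the inequality to the eigenvalues of $H$, which are at most those of $G_A/j$. Since $|A|\le jm$, we obtain
$$\sum_{h=i+1}^{i'}\tau_h\le6\Gamma+\frac{(i'-i)\tau_{i+1}}{5J}.\tag{3}$$

Let $z=\max_{h\le N'}h\tau_h$ be attained at $i'$, and take $i=\lfloor i'/2\rfloor$. Then $i'/2\le i'-i\le i+1$, so (3) gives $z/2\le6\Gamma+z/5$. Thus $z\le20\Gamma$.

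If $N\ge jm$, then $z\ge jm\,\tau_{jm}>m\eta\ge20\Gamma$, a contradiction. So $N=N'\le Jm$. If $N>m$, then (3) with $i=m$ and $i'=N$ gives $\sum_{h>m}\tau_h\le6\Gamma+z/5\le10\Gamma$. In all cases,
$$\sum_hp_h\le m+10\Gamma/\eta\le2m.\qquad\blacksquare$$

Call an item *lost* in a survey of level $\ell$ if it is selected there, or if $|\hat f(v)-f(v)|>L_\ell/8$.

**Lemma 2.** *A survey with an admissible plan $(m,j)$ loses at most $5m+X$ items, where $X\ge0$ and, conditionally on the history before the survey,*
$$\mathbb EX\le3e^{-2\Lambda_m}\,\#\{v\in U:\mathbf K_{vv}>1/m\}.$$

**Proof:** Write $\Lambda=\Lambda_m$ and $U^\circ=\{v\in U:\mathbf K_{vv}>\eta\}$. Admissibility gives $\eta\ge2/m$, so it suffices to prove the bound with $|U^\circ|$. Also $\eta\Lambda\le1/1024$, and so $m\ge2048\Lambda$.

For $v\in U$ and $a=a_{A(v)}(v)$, decompose $\hat f(v)-f(v)=\Xi(v)-\beta(v)$, where
$$\beta(v)=(\mathbf 1_v-a)^\top f,\qquad\Xi(v)=\sum_{u\in A(v)}a(u)\bigl(\tilde y(u)-f(u)\bigr).$$

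*Bias.* By (2), $ff^\top\preceq R(G+jI)$. With (F3), this gives $\sum_i\beta(u_i)^2=\|Wf\|^2\le2jR$. So at most $j/(2\eta)$ pivots have $|\beta|>2\sqrt{R\eta}$.

Next put $\xi=(G+jI)^{-1}f$, so that $\xi^\top G\xi+j\|\xi\|^2=f^\top(G+jI)^{-1}f\le R$. If $v$ is not a pivot, then $s_{A(v)}(v)\le\eta$ and
$$\beta(v)=\bigl[(\mathbf 1_v-a)^\top G\xi-j\,a^\top\xi\bigr]+j\xi_v.$$
By Cauchy–Schwarz and (F1), the bracket is at most $\sqrt{R\eta}$ in absolute value. Since $\sum_v(j\xi_v)^2\le jR$, at most $j/\eta$ non-pivots have $|\beta|>2\sqrt{R\eta}$. In total, at most $3j/(2\eta)\le3m/4$ items have such a bias.

*Fluctuation.* Outside $U^\circ$ we have $\Xi(v)=0$, and pivots with $p_i=1$ are always selected. Consider any other $v$, and put $s=s_{A(v)}(v)$. Then $s\le j\eta$.

For $u_h\in A(v)$, the pivot rule and (F1) give $s\le q_h$ and $s_{A(v)}(u_h)\le q_h$. Hence $p_h\ge s/(j\eta)\ge\|a\|^2/\eta$. Together with (F2), this yields
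$$\sum_h\frac{a(u_h)^2}{p_h}\le\eta,\qquad|a(u_h)|\le\frac{q_h}j=\eta p_h\quad\text{whenever }p_h<1.\tag{4}$$

We claim that, given the history before the $h$-th coin,
$$\mathbb E\,e^{z(\tilde y(u_h)-f(u_h))}\le e^{z^2M^2/p_h}\quad\text{if }p_h=1\text{ or }|z|M\le p_h.\tag{5}$$
For $p_h=1$ this follows from the noise assumption. Otherwise put $\zeta=z/p_h$ and $x=\zeta f(u_h)+\zeta^2\hat\sigma^2/2$. Then $|x|\le|\zeta|(\sqrt R+\hat\sigma/2)\le1$, and
$$\mathbb Ee^{z\tilde y(u_h)}\le1+p_h(e^x-1)\le e^{p_h(x+x^2)}\le e^{zf(u_h)+p_h\zeta^2M^2}.$$
This proves (5).

The plan is fixed before the survey starts. Successive conditioning with (4) and (5) therefore gives $\mathbb Ee^{z\Xi(v)}\le e^{z^2M^2\eta}$ for $|z|\le1/(M\eta)$. The values $z=\pm\sqrt{2\Lambda/\eta}/M$ are allowed because $2\eta\Lambda\le1$. Markov's inequality then gives
$$\Pr\{|\Xi(v)|>M\sqrt{8\eta\Lambda}\}\le2e^{-2\Lambda}.$$
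Let $X'$ count the items under consideration for which this event occurs. Since $\Lambda\ge3$, an unselected item with neither a large bias nor a large fluctuation has error at most
$$2\sqrt{R\eta}+M\sqrt{8\eta\Lambda}\le4M\sqrt{\eta\Lambda}=L_\ell/8.$$

*Selections.* Let $Q$ be the number of items selected in Step 2. It is zero if $U^\circ$ is empty. In any case,
$$\mathbb E(Q-4m)_+\le\mathbb Ee^{Q-4m}\le e^{2(e-1)m-4m}\le e^{-m/2}\le e^{-2\Lambda}.$$
Set $X=X'+(Q-4m)_+$. At most $4m+1+3m/4+X\le5m+X$ items are lost. $\blacksquare$

Let $\theta_t$ be the right end of the bin being surveyed when $v_t$ is selected. Call $v$ *misplaced at time $t$* if either $v\in S_t$ and $f(v)<\theta_t$, or $v\notin S_t$ and $f(v)>\theta_t$.

**Lemma 3.** *Each bin is surveyed at most once. If $v$ is misplaced at time $t$, then $v$ was lost in the survey of a bin that contains both $f(v)$ and $\theta_t$.*

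**Proof:** Order the bins by decreasing right end, and then by decreasing length. A child comes strictly after its parent. Each survey empties the first nonempty bin into later bins, so the surveyed bins advance strictly in this order. This proves the first claim. It also shows that, at time $t$, all bins surveyed so far have right end at least $\theta_t$, and all bins holding unselected items have right end at most $\theta_t$.

Next suppose that $v$ is in the bin $[x,x+L]$, that $f(v)$ lies in this interval, and that $v$ is not lost in its survey. Step 4 chooses a child by comparing $\hat f(v)$ with $x+3L/8$ and $x+5L/8$. Since the error is at most $L/8$, the chosen child contains $f(v)$.

Now let $I_0\supset\dots\supset I_k$ be the bins visited by a misplaced item $v$ up to time $t$. Let $I$ be the last of them that contains $f(v)$; it exists because $I_0=[0,\sqrt R]$. If $I\ne I_k$, then $v$ was lost in $I$ by the previous paragraph. There are two cases.

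1. Suppose $v\in S_t$. Then $v$ was selected in $I_k$, so it was lost in $I$ whether or not $I=I_k$. The right end of $I$ is at least $\theta_t>f(v)$, so $\theta_t\in I$.
2. Suppose $v\notin S_t$. The right end of $I_k$ is at most $\theta_t<f(v)$, so $I\ne I_k$. The interval $I$ contains both $I_k$ and $f(v)$, and hence $\theta_t$. $\blacksquare$

**Lemma 4.** *Let $w_m=144M\sqrt{D_m\Lambda_m/m}$. There is a random variable $Z\ge0$ with $\mathbb EZ\le\delta$ such that, for all $t$, all $1\le m\le n$, and all sets $T$ of at most $2m$ items misplaced at time $t$,*
$$\sum_{v\in T}|f(v)-\theta_t|\le(289+19Z)\,m\,w_m.$$

**Proof:** *Regularity of $w_m$.* Let $m\le m'\le n$ and $c=m'/m$. For $x\ge3$ we have $x+\log c\le c^{1/3}x$. This gives $\Lambda_{m'}\le\Lambda_m\le c^{1/3}\Lambda_{m'}$.

Every set allowed in $\Gamma(m,j)$ is also allowed in $\Gamma(m',j)$. Replacing $m'$ by $m$ increases a summand by at most $\log c$. It changes the summand only if that summand equals $\log(1+20n/m')$, which exceeds $3$. Thus $D_m\le c^{1/3}D_{m'}$, and
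$$w_m\le(m'/m)^{5/6}\,w_{m'}.\tag{6}$$

*Sample sizes.* Let $m_\ell$ be the least power of two $m\le n$ with $w_m\le L_\ell$, or $\infty$ if there is none. Since $w_1>L_0$, we have $m_\ell\ge2$. By (6), $w_{m/2}\le2w_m$ for even $m$. It follows that $m_\ell\le m_{\ell+1}/2$, so the finite $m_\ell$ are distinct powers of two. For finite $m_\ell$, minimality also gives $L_\ell<w_{m_\ell/2}\le2w_{m_\ell}$.

*Lost items.* Suppose $m_\ell$ is finite. At level $\ell$, the choice $m=m_\ell$ has $\eta\ge(144^2/1024)D_m/m\ge20D_m/m$. By Lemma 1, every survey of this level uses an admissible plan with $m\le m_\ell$.

Let $X_\ell$ be the sum of the variables $X$ of Lemma 2 over these surveys, and let $n_\ell=\#\{v:\mathbf K_{vv}>1/m_\ell\}$. An item enters at most one bin of each level, so the tower rule gives $\mathbb EX_\ell\le3n_\ell e^{-2\Lambda_{m_\ell}}$.

Put $Z=\sum_\ell X_\ell/m_\ell$, where this sum and those below run over levels with finite $m_\ell$. Summing geometric series gives $\sum_\ell m_\ell\le2n$ and, item by item, $\sum_\ell n_\ell/m_\ell\le2\operatorname{tr}\mathbf K$. Therefore
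$$\mathbb EZ\le3e^{-6}\delta^2\sum_\ell\frac{n_\ell}{m_\ell}\Bigl(\frac{m_\ell^2}{n^2}+\frac1{(1+\operatorname{tr}\mathbf K)^2}\Bigr)\le9e^{-6}\delta^2\le\delta.$$

*Summation.* Fix $t$, $m$ and $T$, and let $\ell_0$ be the first level with $m_{\ell_0}>m$. The largest power of two $m''\le m$ has $w_{m''}>L_{\ell_0}$. So (6) gives $L_{\ell_0}\le2w_m$.

Assign to each $v\in T$ a bin given by Lemma 3. If that bin has level $\ell$, then $|f(v)-\theta_t|\le L_\ell$. The items assigned to levels $\ell\ge\ell_0$ contribute at most $2mL_{\ell_0}\le4mw_m$.

For $\ell<\ell_0$, at most three bins of level $\ell$ contain $\theta_t$. Together they lose at most $15m_\ell+X_\ell\le(15+Z)m_\ell$ items. By (6),
$$\sum_{\ell<\ell_0}m_\ell L_\ell\le2mw_m\sum_{\ell<\ell_0}(m_\ell/m)^{1/6}\le\frac{2mw_m}{1-2^{-1/6}}\le19\,mw_m.$$
The total is at most $(19(15+Z)+4)\,mw_m$. $\blacksquare$

We can now prove the theorem. The sets $S_B^*\setminus S_B$ and $S_B\setminus S_B^*$ have the same size, which is at most $b$. Hence
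$$R_B=\sum_{v\in S_B^*\setminus S_B}(f(v)-\theta_B)+\sum_{v\in S_B\setminus S_B^*}(\theta_B-f(v)).$$
The positive terms come from at most $2b$ misplaced items. Lemma 4 gives $R_B\le(289+19Z)\,bw_b$ for all $B$ simultaneously. Since $\Pr\{Z>1\}\le\delta$ and $\mathbb EZ\le1$, both claims hold with $C=308\cdot144$. $\blacksquare$

### Proof of Proposition 1

By (2), $\lambda_i(G_A^{(j)})\le\lambda_i(\mathbf K_A)$.

(a) Taking $j=1$ gives $D_m\le1+\max_{|A|\le m}\sum_i\min\{1,\lambda_i(\mathbf K_A)\}$. The sum is at most $\operatorname{rank}\mathbf K$. It is also at most $C_1\gamma_m/4$, because $\min\{1,x\}\log(1+\hat\sigma^{-2})\le\log(1+\hat\sigma^{-2}x)$.

(b) We have $k_*^2\le\operatorname{tr}\mathbf K\le n$, so $j=k_*+1$ is allowed. Since $\lambda_j(\mathbf K)<j$, the matrix $G^{(j)}$ has rank at most $k_*$. This gives the first bound. For the second, take $j=\lceil\sqrt n\rceil$ and use $\Gamma(m,j)\le\operatorname{tr}\mathbf K/j$.

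(c) Let $\alpha=d/(2\nu+d)$. By [9, Corollary 7], there is a constant $C'$, depending only on $\kappa$ and $d$, with the following property. Every finite list $A$ of points in $[0,1]^d$ and every $\rho>0$ satisfy $\log\det(I+\mathbf K_A/\rho)\le C'(|A|/\rho)^\alpha$. Hence $\Gamma(m,j)\le C'\min\{m,n/j\}^\alpha$. Take $j=1$ or $j=\lceil n^{\alpha/(1+\alpha)}\rceil$, and note that $\alpha/(1+\alpha)=d/(2\nu+2d)$. $\blacksquare$

### Proof of Theorem 2

Both parts follow from one construction.

**Lemma 5.** *Let $k\ge2$ and $P\ge1$ be integers with $kP\ge3B/2$. Let $\phi_1,\dots,\phi_k:\mathbf V\to[0,1]$ have disjoint supports of size at most $2P$, and let each equal $1$ on at least $P$ items. Suppose $\|\sum_{i\in T}\phi_i\|_\kappa^2\le H|T|$ for all $T$. Then, for an absolute constant $c>0$,*
$$R_B^*(\mathbf K)\ge c\min\{\sqrt R,\hat\sigma\}\sqrt{B\min\{B,\ k,\ \min\{B,P\}/H\}}.$$

**Proof:** Put $\bar P=\min\{B,P\}$ and $r=\lfloor B/\bar P\rfloor$. Then $B/2\le r\bar P\le B\le2k\bar P/3$. Let
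$$\varepsilon=\min\Bigl\{\frac{\hat\sigma}4,\ \frac{\hat\sigma}{100}\sqrt{\frac kB},\ \sqrt{\frac{R\bar P}{HB}}\Bigr\},\qquad f_T=\varepsilon\sum_{i\in T}\phi_i.$$
If $|T|\le r$, then $\|f_T\|_\kappa^2\le R$.

Let the observation at $v$ take the values $\pm\hat\sigma/2$ with mean $f_T(v)$, independently across items. The noise is then centered and bounded by $\hat\sigma$. The Kullback–Leibler divergence from the law with mean $0$ to the law with mean $x\in[0,\varepsilon]$ is $-\frac12\log(1-4x^2/\hat\sigma^2)\le4\varepsilon^2/\hat\sigma^2$.

Fix an algorithm. Draw $T$ by including each index independently with probability $\pi=r/(10k)\le1/10$. Let $N_i\le2\bar P$ count the selections in the support of $\phi_i$. Let $x_i$ and $x_i'$ be its expectations given $i\notin T$ and given $i\in T$, respectively.

Condition on the rest of $T$ and apply the chain rule. The divergence from the law of the run given $i\notin T$ to its law given $i\in T$ is then at most $4\varepsilon^2x_i/\hat\sigma^2$. By Pinsker's inequality,
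$$x_i'\le x_i+2\bar P(\varepsilon/\hat\sigma)\sqrt{2x_i}.$$
Also $\sum_ix_i\le B/(1-\pi)\le10B/9$. By Cauchy–Schwarz,
$$\mathbb EF(S_B)\le\varepsilon\pi\sum_ix_i'\le\varepsilon\pi\Bigl(\frac{10B}9+3\bar P\frac\varepsilon{\hat\sigma}\sqrt{kB}\Bigr)\le0.8\,\varepsilon\pi k\bar P.$$

On the event $|T|\le r$ we have $F(S_B^*)\ge\varepsilon\bar P|T|$. By Markov's inequality,
$$\mathbb E\bigl[|T|\,\mathbb 1\{|T|\le r\}\bigr]=\pi k\Pr\{\mathrm{Bin}(k-1,\pi)<r\}\ge0.9\,\pi k.$$
Since $F(S_B)\ge0$, it follows that
$$\mathbb E\bigl[R_B\,\mathbb 1\{|T|\le r\}\bigr]\ge0.1\,\varepsilon\pi k\bar P\ge\varepsilon B/200.$$
So some $T$ with $|T|\le r$ has expected regret at least $\varepsilon B/200$. $\blacksquare$

*Part (a).* Let $P=\max\{k,\lceil3B/(2k)\rceil\}$. We first check that $kP\le n$. This is clear if $P=k$. Otherwise $3B/(2k)>k$ and $P\le B$. For $k=2$ this gives $kP\le2B\le n$. For $k\ge3$ we have $P\le\frac43\cdot\frac{3B}{2k}$, and again $kP\le2B\le n$.

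Let $\phi_1,\dots,\phi_k$ be the indicators of disjoint sets of size $P$, and let $\mathbf K=(k/P)\sum_i\phi_i\phi_i^\top$. This matrix has the stated spectrum, and its diagonal entries are at most $1$. Lemma 5 applies with $H=P/k$. Since $P=k$ or $P\le B$, we have $\min\{B,P\}/H\ge\min\{B,k\}$, as required.

*Part (b).* Let $k_0=\min\{B^{d/(2\nu+d)},n^{d/(2\nu+2d)}\}$, $\omega=\lfloor k_0^{1/d}\rfloor+1$ and $k=\omega^d$. Then $k\ge2$ and $k_0\le k\le2^dk_0$. Since $\omega\le\sqrt g+1$, we have $g/\omega\ge8d$ once $g\ge g_0(d)$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[\frac1{16d},1-\frac1{16d}]^d$. For $i\in\{0,\dots,\omega-1\}^d$, put $\phi_i(x)=\psi(\omega x-i)$. The support of $\phi_i$ contains at most $(g/\omega+1)^d\le3n/(2k)$ items. The function equals $1$ on at least
$$\Bigl(\bigl(1-\tfrac1{8d}\bigr)\tfrac g\omega-1\Bigr)^d\ge\bigl(1-\tfrac1{4d}\bigr)^d\,\frac nk\ge\frac{3n}{4k}$$
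items. So we may take $P=\lceil3n/(4k)\rceil$, and then $kP\ge3B/2$.

The Matérn RKHS on $\mathbb R^d$ is the Sobolev space of order $\nu+d/2$, with an equivalent norm [19, Chapter 10]. Restricting a function to $\mathbf V$ does not increase its RKHS norm.

Because the supports are disjoint, the squared Sobolev norm of $\sum_{i\in T}\phi_i$ of order $p$ is $O(|T|\omega^{2p-d})$ for $p=0$ and for $p=\lceil\nu+d/2\rceil$. Hölder's inequality in the Fourier domain extends this bound to $p=\nu+d/2$. Thus we may take $H=C''k_0^{2\nu/d}$, with $C''$ depending only on $\kappa$ and $d$.

Finally, $B\ge k_0^{1+2\nu/d}$ and $n/k_0\ge k_0^{1+2\nu/d}$. So $B$, $k$ and $\min\{B,P\}/H$ are all $\Omega(k_0)$, and Lemma 5 gives the claim. $\blacksquare$

### Proof of Theorem 3

The function $f'(v)=r_vf(v)$ satisfies $f'f'^\top\preceq R\mathbf K'$. Since $r_v\le1$, the rescaled problem meets the assumptions of Section 2, and Lemma 4 applies to it.

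If the whole pool fits in the budget, the regret is zero. Otherwise let $t$ be the first time at which the uninterrupted run has cost above $B$. Then $\hat S_B=S_{t-1}$, and both $S_t$ and $S_B^*$ have at most $m$ items.

We have $c_{\min}f(v)=c_vf'(v)$ and $\theta_t\ge0$, and $S_t$ costs more than $S_B^*$. Therefore
$$c_{\min}\bigl(F(S_B^*)-F(S_t)\bigr)\le\sum_{v\in S_B^*\setminus S_t}c_v(f'(v)-\theta_t)+\sum_{v\in S_t\setminus S_B^*}c_v(\theta_t-f'(v)).$$
The positive terms come from at most $2m$ misplaced items. On the event $Z\le1$, which has probability at least $1-\delta$, Lemma 4 bounds the right side by $c_{\max}CM\sqrt{mD'_m\Lambda'_m}$. Removing $v_t$ from $S_t$ loses at most $\max_vf(v)$. $\blacksquare$
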